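# A Malgrange–Ehrenpreis Theorem for Boundary Value Problems of Linear Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which constant-coefficient boundary value problems in a halfspace are solvable for all boundary data. The system and the boundary operators are arbitrary, and the boundary may be characteristic. To each problem we attach a rational number $\rho\in[0,1]$, computed from its symbols. All smooth data admit a smooth solution if and only if $\rho=0$. All data in the Beurling–Gevrey class of order $1/\sigma>1$ admit one if and only if $\rho\le\sigma$. When the condition fails, generic data admit no solution near any boundary point. The same number decides which stationary Gaussian boundary processes, classified by their spectral decay, extend to Gaussian process priors of exact solutions.

## 1 Introduction

The theorem of Malgrange (1956) and Ehrenpreis (1954) says that $A(\partial)u=f$ is solvable for every nonzero constant-coefficient operator $A$ and every smooth $f$. It needs no ellipticity or hyperbolicity, because it asks for neither uniqueness nor bounds at infinity. Regression inside a solution space takes the same view. This is why the Ehrenpreis–Palamodov theory yields Gaussian process (GP) priors for all constant-coefficient systems (Harkonen et al., 2023).

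The B-EPGP construction (Anonymous, 2027) adds homogeneous boundary conditions to these priors. It groups the characteristic roots over each tangential frequency and treats all pairs $(A,B)$ in the same way. Its authors list inhomogeneous problems as a limitation. These raise a question that comes before any choice of prior:

> For which pairs $(A,B)$ does $A(\partial)u=f$, $B(\partial)u|_{\text{boundary}}=g$ have a solution for all smooth data?

The Lopatinskii condition is not the answer. For the Laplace equation with normal variable $t$, the boundary operator $\partial_t+i\partial_{y_1}$ violates it in both two and three dimensions. In three dimensions every smooth datum is attained. In two dimensions a generic smooth datum is attained nowhere.

We answer the question for every pair $(A,B)$. Our contributions are:

1. We define a computable rational index $\rho(A,B)$ and prove that it is the exact threshold for solvability with smooth and Gevrey data (Theorem 1).
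2. We show that local solvability, global solvability, solvability with finitely many derivatives, and the existence of a Poisson kernel are equivalent (Theorem 1).
3. We show that, for an equation with a sufficiently transitive Galois group, only the number of independent boundary conditions matters (Corollary 2). We also treat data subject to compatibility conditions (Theorem 3).
4. We find the spectral decay threshold for a Gaussian boundary process to be the trace of a GP of exact solutions (Theorem 4).

Section 4 defines the index and gives examples. The proofs are in Appendix A.

## 2 The Problem

Let $H=\mathbb R^d\times[0,\infty)$ with $d\ge1$ and coordinates $(y,t)$. Physical time may be $t$ or one of the $y_j$. We write $(z,\lambda)$ for the symbols of $(\partial_y,\partial_t)$, and $\langle z\rangle=1+|z|$. For arbitrary matrices $A\in\mathbb C[z,\lambda]^{\ell\times p}$ and $B\in\mathbb C[z,\lambda]^{k\times p}$, we study

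$$
\begin{cases}A(\partial)u=0&\text{in }H,\\ \gamma u:=B(\partial)u|_{t=0}=g&\text{on }\mathbb R^d.\end{cases}\tag{BVP}
$$

There is no condition at infinity.

For smooth data, a source term $f$ is removed by subtracting a smooth solution of $A(\partial)u=f$, whenever one exists. If $A$ has full row rank, one always does: extend $f$ to $\mathbb R^{d+1}$, then use Cramer's rule and the Malgrange–Ehrenpreis theorem.

The data lie in the Fréchet spaces $\mathcal E_\sigma$, $0\le\sigma<1$. Here $\mathcal E_0=C^\infty(\mathbb R^d)$. For $\sigma>0$, $\mathcal E_\sigma$ is the Beurling–Gevrey class of order $1/\sigma$, with seminorms

$$
\sup_{\alpha}\ \sup_{|y|\le h}\ \frac{h^{|\alpha|}\,|\partial^\alpha g(y)|}{|\alpha|!^{1/\sigma}},\qquad h=1,2,\dots
$$

A *local solution* is a solution of (BVP) in $C^{M_0}([0,\delta];\mathcal D'(\Omega))^p$, for some $\delta>0$ and some nonempty open $\Omega\subset\mathbb R^d$. The integer $M_0$ is fixed. It exceeds the orders of $A$ and $B$, and it is large enough for the operators in (NF) below to be applied in succession.

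## 3 Related approaches to PDEs with boundary conditions

**The Cauchy problem.** The closest earlier result is Hörmander's theorem on the characteristic Cauchy problem (Hörmander, 1968; 1983, §12.8), which goes beyond the noncharacteristic case of Gårding (1951). It characterizes the scalar equations that are solvable with support in a halfspace. The condition is that every analytic characteristic root, on every ball of a fixed radius about a real frequency, has a bounded growth rate somewhere in that ball. We borrow this way of testing roots, and for the Cauchy data of one equation $\rho=0$ is his condition. Larsson (1967) treats hyperbolicity in Gevrey classes. For overdetermined systems, Boiti & Nacinovich (1997) and Boiti & Gallucci (2015) reduce the Cauchy problem to Phragmén–Lindelöf principles. These works prescribe complete Cauchy data. Kiselman (1965) studies analogues of boundary problems for entire functions.

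**General boundary operators.** Regularity and well-posedness are understood for elliptic and hypoelliptic problems (Hörmander, 1958; Agmon et al., 1959) and for hyperbolic mixed problems (Shibata, 1979). Neuttiens & Sauer (2026) obtain an $L^p$ theory for mixed-order operators that admit suitable factorizations. Badardinov (2026) describes tempered null spaces under a root dichotomy and the Lopatinskii condition, and surveys the tempered theory of Pavlov and Tovmasyan. These results restrict the type of the operator or the growth of the solutions. We know of no earlier necessary and sufficient condition for existence with arbitrary $A$ and $B$.

**Methods.** Our existence proof follows Malgrange's duality scheme. Its last step is an absorption argument of the kind used for Logvinenko–Sereda inequalities. Our nonexistence proof uses Gaussian frequency cutoffs, as in the FBI transform.

## 4 The solvability index

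Away from a hypersurface of tangential frequencies, (BVP) reduces to a first-order ODE system in $t$.

**Lemma 1 (Normal form).** *There are a nonzero $\Delta\in\mathbb C[z]$, an integer $m\ge1$, matrices $P,\Gamma,E$ over $\mathcal R=\mathbb C[z,1/\Delta]$ of sizes $m\times m$, $k\times m$, $p\times m$, and matrices $S,F,F',J$ over $\mathcal R[\lambda]$, such that*

$$
(\lambda-P)S=FA+J,\qquad P^mJ=0,\qquad B=\Gamma S+F'A.\tag{NF}
$$

*If $A$ has full column rank, then $J=0$. For $\Delta(z)\ne0$ and $c\in\mathbb C^m$,*

$$
u_{z,c}=e^{y\cdot z}E(z)e^{tP(z)}c\quad\text{satisfies}\quad A(\partial)u_{z,c}=0,\quad\gamma u_{z,c}=e^{y\cdot z}\Gamma(z)c.\tag{Mode}
$$

The *roots* $\lambda_1,\dots,\lambda_\nu$ are the distinct eigenvalues of $P$ in a splitting field $\mathbb L$ over $\mathbb C(z)$. Let $\Pi_j$ be their spectral projections. Call a set $I$ of roots *full* if

$$\Gamma_I=\Gamma\sum_{j\in I}\Pi_j$$

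has rank $k$. For a scalar equation with simple roots, the $\lambda_j$ solve $A(z,\lambda)=0$, and $I$ is full exactly when the vectors $B(z,\lambda_j)$, $j\in I$, span $\mathbb L^k$. B-EPGP is built from the linear relations among these vectors. Solvability depends on their span.

We multiply $\Delta$ by further factors, specified in Appendix A.2, and set $Z=\{\Delta=0\}$. After this, $0\in Z$, the roots are distinct and locally holomorphic off $Z$, and fullness can be tested at any point off $Z$. For $\xi\in\mathbb R^d$, write

$$D(\xi,r)=\{z\in\mathbb C^d:|z-i\xi|<r\}.$$

**Definition.** A ball $D(\xi,r)$ with $r\ge1$ is *regular* if it misses $Z$. A root is *growing* on it if $\operatorname{Re}\lambda_j>r$ at every point of the ball. A regular ball is *obstructed* if the set of its non-growing roots is not full. For $\tau\ge1$, put

$$\Theta(\tau)=\sup\big(\{1\}\cup\{r: D(\xi,r)\text{ is obstructed for some }|\xi|\le\tau\}\big).$$

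**Lemma 2 (Index).** *There is a rational number $\rho=\rho(A,B)\in[0,1]$ such that $\Theta(\tau)/\tau^\rho$ has a finite positive limit as $\tau\to\infty$. If $A$ and $B$ have algebraic coefficients, $\rho$ can be computed by an algorithm.*

In particular, $\rho=0$ means that obstructed balls have bounded radius.

### 4.1 Theoretical result

**Theorem 1 (Malgrange–Ehrenpreis theorem for BVPs).** *Let $A$ and $B$ be arbitrary, and let $0\le\sigma<1$.*

**(a)** *If $\sigma\ge\rho$, then (BVP) has a solution $u\in C^\infty(H)^p$ for every $g\in\mathcal E_\sigma^k$.*

**(b)** *If $\sigma<\rho$, then the data that have a local solution form a meagre subset of $\mathcal E_\sigma^k$.*

**(c)** *The following are equivalent:*

1. *$\rho=0$.*
2. *Every smooth $g$ has a solution in $C^\infty(H)^p$.*
3. *Every smooth $g$ has a local solution.*
4. *For every $M\ge M_0$ there is $M'$ such that every $g\in C^{M'}(\mathbb R^d)^k$ has a solution in $C^M(H)^p$.*
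5. *There is a Poisson kernel: a matrix $\mathcal K\in C^{M_0}([0,\infty);\mathcal D'(\mathbb R^d))^{p\times k}$ with $A(\partial)\mathcal K=0$ and $\gamma\mathcal K=\delta_0\,\mathrm{Id}$.*

By (a) and (b), $\rho$ does not depend on the choice of normal form or of $\Delta$.

**Corollary 2.** *Let $A$ be scalar, of degree $m\ge k$ in $\lambda$, with simple roots. Suppose that its Galois group over $\mathbb C(z)$ is transitive on $k$-element sets of roots. Then any $k$ boundary operators that are linearly independent over $\mathbb C(z)$ modulo $A$ have the same index as the Dirichlet operators $1,\partial_t,\dots,\partial_t^{k-1}$.*

*Proof.* Some $k\times k$ minor of $(B_i(z,\lambda_j))$ is nonzero. By transitivity, all of them are. So $I$ is full exactly when $|I|\ge k$, and this does not depend on $B$. Use a common $\Delta$ for the two problems. ∎

For $k=1$, the hypothesis holds for every irreducible $A$ that involves $\lambda$.

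### 4.2 Examples: Laplace, heat, wave, Airy and Maxwell

| Equation | Boundary data | $\rho$ |
|---|---|---|
| $\partial_t^2+A_0(\partial_y)$, with $A_0$ not a square | $B(\partial)u$, for any scalar $B$ not divisible by $A$ | $0$ |
| $\partial_t^2+\partial_y^2$, $d=1$ | $(\partial_t+i\partial_y)u$ | $1$ |
| $\partial_y\pm\partial_t^3$, $d=1$ | any two independent conditions | $0$ |
| $\partial_t^b-(-i\partial_y)^a$, $1\le a\le b$, $d=1$ | Cauchy data | $a/b$ |
| $\partial_{y_1}\partial_t-\partial_{y_2}$, $d=2$ | $u$ | $1/2$ |
| Maxwell's system at a flat wall | tangential electric field | $0$ |

**Row 1.** The polynomial $A$ is irreducible, so either root alone is full. The two roots are opposite, so they cannot both be growing. This covers the heat and Schrödinger equations at a wall, and the Laplace, Helmholtz and wave equations in at least three variables. For these equations, *every* nontrivial boundary condition is solvable, whatever its order and its complex coefficients.

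**Row 2.** The boundary symbol vanishes on the root $-iz$. The other root, $iz$, is growing on $D(\xi,|\xi|/3)$ for large negative $\xi$.

**Row 3.** The cyclic Galois group is transitive on pairs. At $z=i\xi$, one root is imaginary and the three roots sum to zero, so at most one is growing.

**Row 4.** A ball is obstructed as soon as one root is growing. At its centre all roots have modulus $|\xi|^{a/b}$. For $\xi>0$, one root has real part at least $c\xi^{a/b}$ on $D(\xi,\xi/2)$. Thus every rational number in $[0,1]$ occurs as an index.

**Row 5.** The root is $z_2/z_1$. An obstructed ball has $|\xi_1|\ge r$ and $\xi_2/\xi_1>r$, so $r^2<|\xi|$. Conversely, Lemma 3 below gives obstructed balls of radius $c\sqrt\tau$ near $\xi=(\sqrt\tau,\tau)$.

**Row 6.** Let $y_0$ be time and $\lambda^2=z_0^2-z_1^2-z_2^2$. For either sign of $\lambda$, any electric amplitude $e$ with $z_1e_1+z_2e_2+\lambda e_3=0$ gives a plane wave, and $(e_1,e_2)$ is arbitrary. By (NF) with $J=0$, either root alone is full.

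The criterion cannot be checked one frequency at a time. Take $d=1$ and the Cauchy problem with roots $\lambda_1=i(z+1)^2$ and $\lambda_2=-i(z-1)^2$. Since $\operatorname{Re}(\lambda_1+\lambda_2)=-4\operatorname{Im}z$, one root grows rapidly at *every* complex frequency with $\operatorname{Im}z\ll0$. However, $\operatorname{Re}\lambda_1=0$ on the line $\operatorname{Re}z=-1$, and $\operatorname{Re}\lambda_2=0$ on the line $\operatorname{Re}z=1$. So $\rho=0$.

## 5 Boundary data with compatibility conditions

If $\Gamma$ has rank less than $k$, the data satisfy differential identities and $\rho=1$. The natural question is then whether these identities are the only obstruction. Let

$$\mathcal C=\{c\in\mathbb C[z]^{1\times k}:cB\in\mathbb C[z,\lambda]^{1\times\ell}A\}.$$

Call $g$ *compatible* if $c(\partial_y)g=0$ for all $c\in\mathcal C$. Call $\mathcal C$ *saturated* if $ac\in\mathcal C$, for a polynomial row $c$ and a nonzero $a\in\mathbb C[z]$, implies $c\in\mathcal C$. Saturation holds for every $B$ if $A$ is scalar with no nonconstant factor in $\mathbb C[z]$. It also holds if $A$ is controllable, meaning that its module is torsion-free.

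**Theorem 3.** *Suppose that $\mathcal C$ is saturated and $\Gamma\ne0$. Let $B'$ consist of the rows of $B$ that correspond to a maximal independent set of rows of $\Gamma$. Then every smooth compatible $g$ has a smooth solution if and only if $\rho(A,B')=0$.*

## 6 Gaussian process priors with prescribed boundary data

Uncertain boundary data are often modelled by a GP. The index decides whether such a model is consistent with the PDE.

**Theorem 4.**

**(a)** *Let $\rho\le\sigma<1$, and let $g$ be a Gaussian random element of $\mathcal E_\sigma^k$. Then there is a process $u$, jointly Gaussian with $g$, that almost surely lies in $C^\infty(H)^p$ and solves (BVP).*

**(b)** *Let $0<\sigma<\rho$. Let the components of $g$ be independent, real, centred, stationary GPs with continuous paths and spectral densities at least $c\,e^{-|\eta|^\sigma}$, where $c>0$. Then almost surely $g$ has no local solution.*

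Part (b) covers all Matérn processes as soon as $\rho>0$.

The spectral density $e^{-|\eta|^\beta}$ gives $\mathbb E|\partial^\alpha g|^2\le C^{|\alpha|+1}|\alpha|!^{2/\beta}$, so the paths lie in $\mathcal E_\sigma$ for $\sigma<\min(\beta,1)$. For $0<\beta\le1$, this process therefore extends to a prior of exact solutions if $\beta>\rho$, and extends nowhere if $\beta<\rho$.

In (a), one may add any independent GP of homogeneous solutions, such as a B-EPGP. Both constraints remain exact.

## 7 Conclusions and limitations

One rational number governs existence for every constant-coefficient boundary value problem in a halfspace. It measures the size of the frequency balls on which the non-growing roots fail to produce all boundary values. There is no further local or global obstruction.

**Limitations.** We prove existence, not uniqueness, causality or decay, so $\rho=0$ does not imply well-posedness. The index is computable, but the solutions come from a duality argument. We do not treat unsaturated compatibility conditions, quasi-analytic data, several walls, or curved boundaries. We also do not address the density conjecture of Anonymous (2027), which concerns the homogeneous problem.

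## A Mathematical background and proofs

### A.1 Results used

We write $\hat g(\eta)=\int e^{-iy\cdot\eta}g\,dy$ and $\tilde g(z)=\int e^{y\cdot z}g\,dy$.

**(T1) Existence in the whole space** (Palamodov, 1970). Let $Q$ be a polynomial matrix. A smooth $g$ on $\mathbb R^d$ equals $Q(\partial)h$ for some smooth $h$ if and only if $c(\partial)g=0$ for all polynomial rows $c$ with $cQ=0$.

**(T2) Fourier analysis in $\mathcal E_\sigma$** (classical for $\sigma=0$; Braun et al., 1990). The space $\mathcal E_\sigma$ contains cutoff functions and mollifiers. If $\psi\in\mathcal E_\sigma$ is supported in $|y|\le R$, then for all $a,b\ge0$,

$$|\tilde\psi(z)|\le C_{a,b}\langle z\rangle^{-a}e^{R|\operatorname{Re}z|-b\langle z\rangle^\sigma}.$$

Every $T\in\mathcal E_\sigma'$ has compact support. Its transform $G(z)=T(e^{y\cdot z})$ is entire of exponential type, and

$$\|G\|_{a,b}:=\sup_{\eta\in\mathbb R^d}|G(i\eta)|\,\langle\eta\rangle^{-a}e^{-b\langle\eta\rangle^\sigma}$$

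is finite for some $a,b\ge0$. If the cutoff $\psi$ equals $1$ near $\operatorname{supp}T$, then

$$T(g)=(2\pi)^{-d}\int G(i\eta)\,\widehat{\psi g}(\eta)\,d\eta.\tag{1}$$

For $T\in(\mathcal E_\sigma^k)'$, the transform $G$ is a row vector.

**(T3) The Beurling–Nevanlinna theorem** (Ransford, 1995, §4.5). Let $\Phi$ be a vector-valued holomorphic function on the unit disc with $|\Phi|\le\mathcal M$. Suppose that every circle $|s|=\varrho$, $0\le\varrho<1$, contains a point where $|\Phi|\le\varepsilon$. Then

$$|\Phi(1/2)|\le\varepsilon^{1/5}\mathcal M^{4/5}.$$

For $\varepsilon<\mathcal M$, the theorem applied to $\log|\Phi|$ gives the exponent $\frac2\pi\arcsin\frac13>\frac15$. For $\varepsilon\ge\mathcal M$, the claim is trivial.

**(T4) Semialgebraic geometry** (Basu et al., 2006). First-order formulas over $\mathbb R$ define semialgebraic sets, and sentences with algebraic coefficients are decidable. Finite fibres in a semialgebraic family have bounded size. A semialgebraic function of one variable has finitely many discontinuities. If it is positive, it is asymptotic at infinity to $c\tau^\rho$ with $c>0$ and $\rho\in\mathbb Q$.

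**(T5) Surjectivity** (Meise & Vogt, 1997, §26). Let $\gamma:W\to Y$ be a continuous linear map of Fréchet spaces. Suppose that for each continuous seminorm $\mathfrak p$ on $W$ there is a continuous seminorm $\mathfrak q$ on $Y$ such that every $T\in Y'$ with $|T\circ\gamma|\le\mathfrak p$ satisfies $|T|\le\mathfrak q$. Then $\gamma$ is onto.

### A.2 Computing the normal form and the index

*Proof of Lemma 1.* Take a Smith form $A=U\Lambda V$ over $\mathbb C(z)[\lambda]$. Let $a_1,\dots,a_s$ be the nonzero diagonal entries of $\Lambda$, taken monic. Choose $\Delta$ so that $U^{\pm1}$, $V^{\pm1}$ and $\Lambda$ have entries in $\mathcal R[\lambda]$. For $s<i\le p$, put $a_i=\lambda^L$, where $L\ge1$ exceeds the $\lambda$-degree of $BV^{-1}$.

Let $V_i$ be the rows of $V$. Let $S$ have the rows $\lambda^jV_i$, $0\le j<\deg a_i$. Let $P$ be block diagonal, with the companion matrices of the $a_i$ as blocks. The only nonzero rows of $(\lambda-P)S$ are the rows $a_iV_i$, one at the end of each block.

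For $i\le s$, these are rows of $U^{-1}A$, and they make up $FA$. For $i>s$, they make up $J$. The corresponding blocks of $P$ are nilpotent, so $P^mJ=0$.

Divide the $i$-th column of $BV^{-1}$ by $a_i$ with remainder. The quotient vanishes for $i>s$. This gives $B=\Gamma S+F'A$.

Finally, let $w_i(t)$ be the first entry of block $i$ of $e^{tP}c$, or zero if that block is empty. Then $v=V^{-1}(z,\partial_t)w$ has the form $E(z)e^{tP}c$. It satisfies $A(z,\partial_t)v=0$ and $S(z,\partial_t)v=e^{tP}c$, which gives (Mode).

If all blocks are empty, take $m=1$ and let $P,\Gamma,E,S,F,J$ be zero. ∎

**The choice of $\Delta$.** For each full $I$, fix a matrix $R_I$ over $\mathbb L$ with $\Gamma_IR_I=\mathrm{Id}$. For each other $I$, fix a row $q_I$ over $\mathbb L$ that has one entry equal to $1$ and satisfies $q_I\Gamma_I=0$. Enlarge $\Delta$ so that $\Delta(0)=0$ and the following are integral over $\mathcal R$: the $\lambda_j$, the $(\lambda_i-\lambda_j)^{-1}$ for $i\ne j$, and the entries of $\Pi_j$, $R_I$ and $q_I$.

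The roots are then distinct off $Z$. So $\mathbb L$ embeds in the meromorphic functions on the universal cover of $\mathbb C^d\setminus Z$. Integral elements are locally bounded there, hence holomorphic. On a regular ball we use any one sheet. The identities for $R_I$ and $q_I$ show that fullness can be tested at any point.

If $\operatorname{dist}(z,Z)\ge1/2$, then $|\Delta(z)|\ge c>0$. To see this, factor $s\mapsto\Delta(z+s\theta)$, where $\theta$ is a fixed unit vector at which the principal part of $\Delta$ is nonzero. By integrality, there is then $N_1$ with the following property.

> **(Pol)** Where $\operatorname{dist}(z,Z)\ge1/2$, the $\lambda_j$, $\Pi_j$, $R_I$, $q_I$ and all coefficients of the matrices in Lemma 1 are $O(\langle z\rangle^{N_1})$.

We will also use

$$e^{tP}\Pi_j=e^{t\lambda_j}\sum_{l<m}\frac{t^l}{l!}(P-\lambda_j)^l\Pi_j.\tag{2}$$

**Lemma 3.** *There is $C_0\ge2$ such that, for all $\xi\in\mathbb R^d$ and $r\ge1$, some ball $D(\xi',6r)$ with $|\xi'-\xi|\le C_0r$ is regular.*

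*Proof.* Normalize the polynomial $w\mapsto\Delta(i\xi+iRw)$ to have maximum modulus $1$ on the real unit ball, attained at $w_0$. All norms on polynomials of bounded degree are equivalent. So the gradient is bounded on the complex ball of radius $2$, uniformly in $\xi$ and $R>0$. Hence there is no zero within a fixed distance $c_0\le1$ of $w_0$. Take $R=6r/c_0$ and $\xi'=\xi+Rw_0$. ∎

*Proof of Lemma 2.* Regularity of $D(\xi,r)$ is a first-order condition on $(\xi,r)$. We show that analytic continuation of a root is also first-order.

Off $Z$, order the eigenvalues lexicographically by real and imaginary part. This gives semialgebraic functions $\mu_1,\dots,\mu_\nu$. By (T4), their restrictions to any segment avoiding $Z$ have at most $n_0$ points of discontinuity, with $n_0$ independent of the segment. Between these points, a continuous root equals a single $\mu_j$.

A continuous root on a segment can therefore be described by at most $n_0$ break points, a label for each piece and each break point or endpoint, and the requirement of continuity. So the statement "the root with value $\mu$ at $i\xi$ has value $\mu'$ at $z\in D(\xi,r)$" is first-order. Hence so is "this root is growing".

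Fullness is a rank condition on $\Gamma(i\xi)$ restricted to a sum of generalized eigenspaces of $P(i\xi)$. Thus the obstructed pairs $(\xi,r)$ form a semialgebraic set, and $\Theta$ is semialgebraic. Since $0\in Z$, regular balls satisfy $r\le|\xi|$, so $1\le\Theta(\tau)\le\tau$. Now (T4) gives $\rho$.

For algebraic coefficients, the algebraic constructions above are effective. One finds $n_0$ by deciding, for $n_0=1,2,\dots$, whether it is a valid bound. One then runs through the rationals and decides whether $\Theta(\tau)/\tau^\rho$ has a finite positive limit. ∎

### A.3 The dual estimate

**Proposition 5.** *Let $\rho\le\sigma<1$. For every integer $M\ge0$ there is $a_*$ with the following property. For every compact $K\subset H$ there are $R,b_*,C$ such that, if $T\in(\mathcal E_\sigma^k)'$ satisfies*

$$|T(\gamma u_{z,c})|\le\|u_{z,c}\|_{C^M(K)}\qquad\text{for all }z\notin Z,\ c\in\mathbb C^m,$$

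*then $T$ is supported in $|y|\le R$ and its transform satisfies $\|G\|_{a_*,b_*}\le C$.*

*Proof.* Put $\Phi_j=G\Gamma\Pi_j$. Apply the hypothesis to $u_{z,\Pi_jc}$. By (2) and (Pol),

$$|\Phi_j(z)|\le C\langle z\rangle^N\exp\big(L|\operatorname{Re}z|+L(\operatorname{Re}\lambda_j(z))_+\big)\quad\text{if }\operatorname{dist}(z,Z)\ge1.\tag{3}$$

Here $N$ depends on $M$ but not on $K$, and none of the constants depends on $T$.

The set of all roots is full. Otherwise every regular ball would be obstructed, and Lemma 3 would give $\rho=1$.

**Step 1: the support.** Let $X(z,\lambda)$ be $\det(\lambda-P)$ with denominators cleared, and let $X_{\rm top}$ be its principal part. Choose a real unit vector $\theta$ with $\Delta_{\rm top}(\theta)\ne0$ and $X_{\rm top}(\theta,\cdot)\not\equiv0$. Such vectors span $\mathbb R^d$.

Fix $\xi\in\mathbb R^d$ and consider the complex line $z=i\xi+s\theta$. For large $|s|$ it stays at distance at least $1$ from $Z$. We work on the Riemann surface of $\log s$, where $\lambda_j$ and $\Phi_j$ are periodic in $\arg s$. We claim that

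$$|\Phi_j|=O(e^{R_\theta|s|}),\tag{4}$$

with $R_\theta$ independent of $T$ and $\xi$. The implied constant may depend on both.

By Puiseux's theorem, either $\lambda_j\equiv0$ on the line, or $\lambda_j=cs^\omega(1+o(1))$ with $c\ne0$ and $\omega$ rational of denominator at most $m$. If $\lambda_j\equiv0$ or $\omega<1$, then (4) follows from (3). If $\omega=1$, then $X_{\rm top}(\theta,c)=0$. This bounds $c$ independently of $\xi$, and (4) again follows from (3).

Now let $\omega>1$, so that $\omega\ge1+1/m$. On closed sectors where $\operatorname{Re}(cs^\omega)<0$, (3) gives $|\Phi_j|=O(e^{(L+1)|s|})$. The remaining directions form disjoint closed intervals of length $\pi/\omega\le\pi m/(m+1)$.

Enclose each such interval in a sector of opening at most $\beta_0=\pi(m+1)/(m+2)<\pi$ whose edges satisfy $\operatorname{Re}(cs^\omega)<0$. Let $\varphi_0$ be its middle direction, and put $R_1=(L+1)/\cos(\beta_0/2)$. Truncate the sector to large $|s|$. The function $\Phi_j\exp(-R_1se^{-i\varphi_0})$ is bounded on the boundary. It has exponential type inside, by (T2) and (Pol). By the Phragmén–Lindelöf theorem, it is bounded. This proves (4).

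We have $G=(\sum_j\Phi_j)R_I$, where $I$ is the set of all roots. So $G$ has exponential type at most $R_\theta$ on the line. Let $\phi\in\mathcal E_\sigma$ be a mollifier supported in the unit ball. On the line, $G\tilde\phi$ is the Laplace transform of the test function

$$a\longmapsto\int_{y\cdot\theta=a}e^{iy\cdot\xi}\,(T*\phi)(y)\,dS(y).$$

By the Paley–Wiener theorem, this function vanishes for $|a|>R_\theta+1$. Since $\xi$ is arbitrary, $T*\phi=0$ for $|y\cdot\theta|>R_\theta+1$. Let $\phi\to\delta_0$ and use $d$ independent vectors $\theta$. This bounds the support of $T$.

**Step 2: interpolation on an unobstructed ball.** We have $\Theta(\tau)\le K_0\tau^\sigma$ for $\tau\ge1$. Since $\sigma<1$, we can fix $K_1\ge1$ with $K_1>K_0(1+C_0K_1)^\sigma$.

Given $\xi\in\mathbb R^d$, put $r=K_1\langle\xi\rangle^\sigma$ and take $\xi'$ from Lemma 3. Then $\langle\xi'\rangle\le(1+C_0K_1)\langle\xi\rangle$, so $r>\Theta(\langle\xi'\rangle)$. Hence the set $I$ of non-growing roots on $D(\xi',r)$ is full. Put

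$$C_1=3C_0+6,\qquad\mathcal M=\sup_{D(\xi,C_1r)}|G|.$$

On this larger ball, $\langle z\rangle\le C\langle\xi\rangle$.

Let $j\in I$. Choose $z_j\in D(\xi',r)$ with $\operatorname{Re}\lambda_j(z_j)\le r$. For any $z\in D(\xi',r)$, the disc

$$s\longmapsto z_j+2s(z-z_j),\qquad|s|<1,$$

lies in $D(\xi',5r)$, where (3) and (Pol) apply. Since $\operatorname{Re}\lambda_j$ is harmonic in $s$, every circle about $s=0$ contains a point with $\operatorname{Re}\lambda_j\le r$. At that point,

$$|\Phi_j|\le\varepsilon:=C\langle\xi\rangle^Ne^{6Lr}.$$

On the whole disc, $|\Phi_j|\le C\langle\xi\rangle^{2N_1}\mathcal M$. By (T3),

$$|\Phi_j(z)|\le C\langle\xi\rangle^{2N_1}\varepsilon^{1/5}\mathcal M^{4/5}.$$

This holds at the same $z$ for all $j\in I$, although the points $z_j$ may differ. Since $G=(\sum_{j\in I}\Phi_j)R_I$,

$$\sup_{D(\xi',r)}|G|\le C\langle\xi\rangle^{3N_1}\varepsilon^{1/5}\mathcal M^{4/5}.$$

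Apply Hadamard's three-circles theorem to the entire function $G$ on a complex line through $i\xi'$ and $i\xi$. Use centre $i\xi'$ and radii $r$, $C_0r$, $2C_0r$. With $\alpha=\log2/(5\log(2C_0))$ and $a'=N+15N_1$, we obtain

$$|G(i\xi)|\le C\big(\langle\xi\rangle^{a'}e^{6Lr}\big)^\alpha\mathcal M^{1-\alpha}.\tag{5}$$

**Step 3: absorption.** Fix a cutoff $\psi\in\mathcal E_\sigma$ that equals $1$ near $|y|\le R$ and is supported in $|y|\le R+1$. Apply (1) to $e^{y\cdot z}$, and use

$$\langle\eta\rangle\le\langle z\rangle\langle z-i\eta\rangle,\qquad\langle\eta\rangle^\sigma\le\langle z\rangle^\sigma+\langle z-i\eta\rangle^\sigma.$$

By (T2), this gives

$$|G(z)|\le C_{a,b}\|G\|_{a,b}\,\langle z\rangle^ae^{b\langle z\rangle^\sigma+(R+1)|\operatorname{Re}z|}.$$

On $D(\xi,C_1r)$ we have $b\langle z\rangle^\sigma\le b\langle\xi\rangle^\sigma+r+C_b$, because $\sigma<1$. Therefore

$$\mathcal M\le C_{a,b}\|G\|_{a,b}\,\langle\xi\rangle^a\exp\big(b\langle\xi\rangle^\sigma+((R+1)C_1+1)r\big).$$

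Put $b'=K_1(6L+(R+1)C_1+1)/\alpha$. This number does not depend on $a$, $b$ or $T$. Inserting the last bound in (5) gives, for all $a,b\ge0$,

$$\|G\|_{\alpha a'+(1-\alpha)a,\ \alpha b'+(1-\alpha)b}\le C_{a,b}\|G\|_{a,b}^{1-\alpha},\tag{6}$$

with $C_{a,b}$ independent of $T$.

By (T2), some $\|G\|_{a,b}$ is finite. Under iteration of (6), the indices converge to $(a',b')$. So $\|G\|_{a_*,b_*}$ is finite for $a_*=a'+1$ and $b_*=b'+1$.

At $(a,b)=(a_*,b_*)$, the indices on the left of (6) are smaller than $a_*$ and $b_*$. Hence

$$\|G\|_{a_*,b_*}\le C_{a_*,b_*}\|G\|_{a_*,b_*}^{1-\alpha},$$

and so $\|G\|_{a_*,b_*}\le C_{a_*,b_*}^{1/\alpha}$. Finally, $a_*=N+15N_1+1$ does not depend on $K$. ∎

### A.4 Existence: proof of Theorem 1(a) and of 1 ⇒ 4

We treat two cases together.

- For (a), let $\mathcal X=C^\infty(H)^p$ and $Y=\mathcal E_\sigma^k$.
- For 1 ⇒ 4, let $\sigma=0$, $\mathcal X=C^M(H)^p$ and $Y=C^{M'}(\mathbb R^d)^k$, where $M'\ge a_*+d+1$.

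The space $W=\{u\in\mathcal X:A(\partial)u=0,\ \gamma u\in Y\}$ embeds as a closed subspace of $\mathcal X\times Y$ by $u\mapsto(u,\gamma u)$. We verify (T5) for $\gamma:W\to Y$.

Suppose that $|T(\gamma u)|\le\mathfrak p_1(u)+\mathfrak p_2(\gamma u)$ on $W$. Here $\mathfrak p_1$ is a multiple of some $\|\cdot\|_{C^M(K)}$, and $\mathfrak p_2$ is a continuous seminorm on $Y$. By the Hahn–Banach theorem on $\mathcal X\times Y$, there is $T_0\in Y'$ with

$$|T_0|\le\mathfrak p_2,\qquad|(T-T_0)(\gamma u)|\le\mathfrak p_1(u)\quad\text{on }W.$$

All modes lie in $W$, so Proposition 5 applies to a fixed multiple of $T-T_0$. By (1),

$$|T(g)|\le\mathfrak p_2(g)+C\int\langle\eta\rangle^{a_*}e^{b_*\langle\eta\rangle^\sigma}|\widehat{\psi g}(\eta)|\,d\eta,$$

where $C,a_*,b_*,\psi$ do not depend on $T$. In the second case, this extends from smooth $g$ by density. In both cases the right side is a continuous seminorm on $Y$. So $\gamma$ is onto. ∎

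### A.5 Nonexistence: proof of Theorem 1(b) and (c)

Fix $\chi_0\in C_c^\infty(\{|\eta|<1/4\})$ equal to $1$ for $|\eta|\le1/8$. For $1\le r\le|\xi|$ and $h$ holomorphic on $D(\xi,r/2)$, put

$$\chi(\eta)=\chi_0\Big(\frac{\eta-\xi}r\Big)e^{-|\eta-\xi|^2/r},\qquad K_h(y)=(2\pi)^{-d}\int e^{-iy\cdot\eta}\chi(\eta)h(i\eta)\,d\eta.$$

For compactly supported distributions $w$ and real $\eta$,

$$\int K_h\,w\,dy=(2\pi)^{-d}\int\chi(\eta)\,h(i\eta)\,\hat w(\eta)\,d\eta,\qquad\int K_h\,e^{iy\cdot\eta}\,dy=\chi(\eta)h(i\eta).\tag{7}$$

**Lemma 4.** *Let $0<\delta\le1$ and $\kappa=\delta^2/300$. For $|y|\ge\delta$ and every multi-index $\beta$,*

$$|\partial^\beta K_h(y)|\le C_{\beta,\delta}\,\langle\xi\rangle^{|\beta|}e^{-\kappa r}|y|^{-2d}\sup|h|.$$

*Proof.* Differentiation multiplies $h$ by $(-z)^\beta$, so we may take $\beta=0$. Multiplication by $|y|^{2d}$ applies the $d$-th power of the Laplacian to $\chi h$, up to sign.

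By Cauchy's estimates, each derivative of $e^{-(\eta-\xi)\cdot(\eta-\xi)/r}h(i\eta)$ is this Gaussian times a holomorphic function bounded by $C\sup|h|$ on the complex ball $|\eta-\xi|\le r/3$.

Terms in which a derivative falls on $\chi_0$ are supported in $|\eta-\xi|\ge r/8$. There the Gaussian is at most $e^{-r/64}$.

For the remaining term, choose $\chi_1\in C_c^\infty(\{|\eta|<1/8\})$ with $0\le\chi_1\le1$ and $\chi_1=1$ for $|\eta|\le1/16$. Deform the contour to

$$\eta-ib(\eta)\frac y{|y|},\qquad b(\eta)=\frac{\delta r}{16}\,\chi_1\Big(\frac{\eta-\xi}r\Big).$$

This is allowed because $\chi_0=1$ wherever the contour moves. The Jacobian is bounded. The two exponential factors together have modulus

$$\exp\Big(-b|y|+\frac{b^2}r-\frac{|\eta-\xi|^2}r\Big)\le\exp\Big(-\frac{\delta b}2-\frac{|\eta-\xi|^2}r\Big)\le e^{-\delta^2r/256}.$$

The volume factor $r^d$ is absorbed by replacing $\delta^2/256$ with $\kappa$. ∎

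*Proof of (b).* Since $\rho>0$, for every large integer $n$ there is an obstructed ball $D(\xi_n,r_n)$ with

$$|\xi_n|\le n,\qquad r_n\ge cn^\rho.$$

On this ball, let $I$ be the set of non-growing roots, and put $q=q_I$ and $a=q\Gamma$. Then $a=\sum_{j\notin I}a\Pi_j$. By (2) and (Pol),

$$|ae^{-tP}|\le Cn^Ne^{-r_nt}\qquad\text{on }D(\xi_n,r_n/2),\quad0\le t\le1,\tag{8}$$

for some fixed $N$. For $j\notin I$, the matrix $P$ is invertible on the range of $\Pi_j$. So $P^mJ=0$ gives $\Pi_jJ=0$, and hence $ae^{-tP}J=0$.

Every local solution restricts to a set $\{|y-y_0|<3\delta\}\times[0,\delta]$ with rational $y_0$ and rational $\delta\le1$. There are countably many such sets, so it suffices to treat one. We take $y_0=0$.

Choose $\psi\in C_c^\infty(\{|y|<3\delta\})$ equal to $1$ for $|y|\le2\delta$. Using the $n$-th ball, define

$$\ell_n(g)=\int K_q\,\psi g\,dy.$$

Let $u$ be a local solution with datum $g$. Put

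$$w=\psi u,\qquad f_1=A(\partial)w,\qquad g_1=\gamma w-\psi g.$$

Both $f_1$ and $g_1$ are supported in $2\delta\le|y|\le3\delta$. By the Banach–Steinhaus theorem, $w$, $f_1$ and those of their $t$-derivatives that occur below satisfy a distribution estimate of fixed order, uniformly in $t\in[0,\delta]$.

Take Fourier transforms in $y$. For $\eta\in\operatorname{supp}\chi$, put $z=i\eta$ and $U=S(z,\partial_t)\hat w$. With $\lambda$ replaced by $\partial_t$, (NF) gives

$$\partial_t(ae^{-tP}U)=ae^{-tP}F\hat f_1,\qquad q\,\widehat{\gamma w}=aU(0)+q(F'\hat f_1)(0).$$

Therefore

$$q\,\widehat{\psi g}=ae^{-\delta P}U(\delta)-\int_0^\delta ae^{-tP}F\hat f_1\,dt+q(F'\hat f_1)(0)-q\hat g_1.$$

Multiply by $(2\pi)^{-d}\chi$ and integrate in $\eta$. The left side becomes $\ell_n(g)$. By (8), the first term on the right contributes $O(n^{N_u}e^{-\delta r_n})$, where $N_u$ depends on $u$.

By (7), each other term pairs kernels $K_h$ with distributions supported in $|y|\ge2\delta$. By (Pol) and (8), $\sup|h|$ is polynomially bounded in $n$. Lemma 4 bounds these terms by $O(n^{N_u}e^{-\kappa r_n})$.

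Put $\kappa'=c\kappa/2$, which does not depend on $u$. We have shown that every datum with a local solution on this set satisfies

$$|\ell_n(g)|\le e^{-\kappa'n^\rho}\qquad\text{for all large }n.\tag{9}$$

Now let $e_n$ be a standard basis vector of $\mathbb C^k$ with $qe_n=1$, and put $g_n=e^{iy\cdot\xi_n}e_n$. By (7) and Lemma 4, $\ell_n(g_n)\to1$. Each seminorm of $g_n$ in $\mathcal E_\sigma^k$ is $O(n^Ce^{Cn^\sigma})$ for some $C$.

Since $\sigma<\rho$, the functionals $e^{\kappa'n^\rho}\ell_n$ are not equicontinuous. By the Banach–Steinhaus theorem, they are pointwise bounded only on a meagre set. By (9), this set contains every datum with a local solution on the chosen set. ∎

*Proof of (c).* Appendix A.4 gives 1 ⇒ 2 and 1 ⇒ 4. The implication 2 ⇒ 3 is clear, and 3 ⇒ 1 follows from (b) with $\sigma=0$.

For 4 ⇒ 5, take $M=M_0$. For large $s$, we can write $\delta_0=(1-\nabla_y^2)^sh$ with $h\in C^{M'}$. Solve (BVP) for each column of $h\,\mathrm{Id}$, and apply $(1-\nabla_y^2)^s$.

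For 5 ⇒ 3, the tangential convolution $\mathcal K*(\psi g)$ is a local solution where the cutoff $\psi$ equals $1$. ∎

### A.6 Proof of Theorem 3

If $c\in\mathcal C$, then (Mode) gives $c\Gamma=0$. Conversely, let $c$ be a polynomial row with $c\Gamma=0$. By (NF), $\Delta^sc\in\mathcal C$ for some $s$, so $c\in\mathcal C$ by saturation.

Let $\Gamma'$ consist of the chosen rows of $\Gamma$. Write $a\Gamma=Q\Gamma'$, with $0\ne a\in\mathbb C[z]$ and $Q$ a polynomial matrix. The chosen rows of $Q$ form $a\,\mathrm{Id}$. Multiply $a$ and $Q$ by a power of $\Delta$, so that by (NF) the matrix $aB-QB'$ is a polynomial left multiple of $A$.

Since $\mathcal C=\{c:cQ=0\}$, (T1) shows that the smooth compatible data are exactly those of the form $Q(\partial_y)h$ with $h$ smooth.

Suppose that $\rho(A,B')=0$. By Theorem 1, solve $A(\partial)v=0$ with $B'(\partial)v|_{t=0}=h$. Then $u=a(\partial_y)v$ satisfies $\gamma u=Q(\partial_y)h$.

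Conversely, suppose that every smooth compatible datum is attained. Given a smooth datum $g'$ for $B'$, solve $a(\partial_y)h=g'$. A solution with datum $Q(\partial_y)h$ satisfies $B'(\partial)u|_{t=0}=g'$. By Theorem 1, $\rho(A,B')=0$. ∎

### A.7 Proof of Theorem 4

**(a)** Regard all spaces as real. A Gaussian element of a separable Fréchet space has an almost surely convergent expansion

$$g=g_0+\sum_{n\ge1}w_ng_n,$$

with independent standard normal $w_n$ (Bogachev, 1998, §3.5).

The topologies of $\mathcal E_\sigma^k$ and $C^\infty(H)^p$ are defined by Hilbertian seminorms: replace suprema by sums of squared $L^2$ norms and use the Sobolev embedding. By Fernique's theorem, $\sum_n\mathfrak q(g_n)^2<\infty$ for every continuous seminorm $\mathfrak q$ on $\mathcal E_\sigma^k$.

Let $\mathfrak p_1\le\mathfrak p_2\le\cdots$ define the topology of the space $W$ of Appendix A.4. The map $\gamma$ is onto, hence open, so the quotient seminorms $\mathfrak q_j$ are continuous. Choose $n_1<n_2<\cdots$ with

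$$\sum_{n\ge n_j}\mathfrak q_j(g_n)^2\le2^{-j}.$$

For $n_j\le n<n_{j+1}$, choose $u_n\in W$ with $\gamma u_n=g_n$ and $\mathfrak p_j(u_n)\le\mathfrak q_j(g_n)+2^{-n}$. For $n<n_1$, choose any preimage.

Then $\sum_n\mathfrak p_j(u_n)^2<\infty$ for every $j$. So $u=u_0+\sum_nw_nu_n$ converges almost surely in each of the defining Hilbertian seminorms, and hence in $C^\infty(H)^p$. The limit solves (BVP).

**(b)** Use the functionals $\ell_n$ of Appendix A.5. One entry of $q$ equals $1$. By (7) and Lemma 4,

$$\int\psi K_1e^{iy\cdot\eta}\,dy=\chi(\eta)+o(1)$$

uniformly in $\eta$. For large $n$, this has modulus at least $1/2$ on $|\eta-\xi_n|\le1$. Independence of the components and the spectral lower bound give

$$\mathbb E|\ell_n(g)|^2\ge c'e^{-(n+1)^\sigma}.$$

The real or the imaginary part of $\ell_n(g)$ is a centred normal variable with at least half of this variance. Since $\sigma<\rho$,

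$$\mathbb P\big(|\ell_n(g)|\le e^{-\kappa'n^\rho}\big)\longrightarrow0.$$

By Fatou's lemma, the event (9) has probability zero. Taking the union over rational $y_0$ and $\delta$ completes the proof. ∎
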